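# A Staircase Law for Nonparametric Link Prediction in Large Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The link predictor of Sarkar, Chakrabarti and Jordan summarizes a neighborhood by $M$ Beta posteriors and compares neighborhoods by adding total variation distances. Its existing theory keeps the number of nodes fixed. We ask how much history it needs when neighborhoods have $n$ nodes, and show that the worst-case answer is $n^M$ snapshots, up to logarithmic factors. This many suffice on any network with Lipschitz link probabilities, without mixing assumptions. On a class of chaotic networks we compute the limiting error exactly. It is constant between consecutive integer powers of $n$, and it decays exponentially on the scale $n^M$. No choice of bandwidth avoids the threshold, even a choice made in hindsight. Comparing the same posteriors in Wasserstein distance removes it.

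## 1. Introduction

One way to forecast the links of an evolving network is to find neighborhoods that behaved similarly in the past and see what they did next. Sarkar et al. (2012) turned this idea into a kernel estimator. They sort node pairs into $M$ cells by their features and record how many pairs in each cell became linked. Two such *datacubes* are compared through the total variation distances between their Beta posteriors, a choice intended to account for the uncertainty in the counts. The guarantees of consistency and weak convergence for this method (Sarkar et al., 2012; 2014) fix the set of nodes and let the number $T$ of snapshots grow. They do not say how large $T$ must be.

We ask how the required history depends on the size of the neighborhoods. Larger neighborhoods measure link frequencies more precisely, so one might expect them to need less history. In fact they can need far more. With $n$ nodes, a posterior has width about $1/n$. A historical cell either matches the query to that precision, which happens about once in $n$ snapshots, or is at distance nearly one however large the discrepancy is. If $n^k\ll T\ll n^{k+1}$, the best available datacubes match $k$ cells, and the estimator averages blindly over the other $M-k$.

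We make four contributions.

(1) *An exact learning curve:* For $T=n^\gamma$ with $k<\gamma<k+1$, we find the limiting error at the best bandwidth on a class of networks with fixed Lipschitz link probabilities. The estimator retains the fraction $\binom ki/\binom Mi$ of each interaction among $i$ cells.

(2) *The critical window:* For $T$ proportional to $n^M$, the limiting error is an explicit exponential function of $T/n^M$. In both regimes every data-dependent bandwidth is inconsistent, including one chosen by cross-validation.

(3) *A matching upper bound:* The exponent $M$ suffices for arbitrary features, neighborhoods and initial graphs. The bound is nonasymptotic and uses no mixing.

(4) *A remedy:* With Wasserstein distance in place of total variation, the required history does not depend on $n$. The locality-sensitive hashing scheme of Sarkar et al. carries over.

Section 2 sets up the problem. Section 3 derives the exact limits, and Section 4 proves the upper bounds. Examples, earlier work and conclusions occupy Sections 5–7.

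## 2. Model and Estimator

We use the model of Sarkar et al. (2012). There are $n$ nodes and $N=n(n-1)$ ordered pairs, and $Y_t(i,j)$ indicates the edge $i\to j$ at time $t$. Each pair has a feature $s_t(i,j)\in\{1,\dots,M\}$, called its cell, which is determined by the history up to time $t$.

The datacube $d_t(i)$ lists two counts for each cell $s$. The first, $\eta(s)$, is the number of pairs in the neighborhood of $i$ that had feature $s$ at time $t-1$. The second, $\eta^+(s)$, is the number of those pairs linked at time $t$. Given the history, the next edges are independent, with
$$Y_{t+1}(i,j)\sim\mathrm{Bernoulli}\big(g(s_t(i,j),d_t(i))\big).$$

ESTIMATOR. Let $\beta_s(d)=\mathrm{Beta}(\eta^+(s),\eta(s)-\eta^+(s))$. We read this as a point mass at $0$ or $1$ if one parameter vanishes, and as the uniform law if both do. Put
$$D(d,d')=\sum_s \mathrm{TV}(\beta_s(d),\beta_s(d')).$$
For a bandwidth $b=e^{-\lambda}\in(0,1)$, the estimator is
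$$\hat g_T(s,d)=\frac{\sum_{t<T}\sum_{i\ne j}b^{D(d_t(i),d)}\,1\{s_t(i,j)=s\}\,Y_{t+1}(i,j)}{\sum_{t<T}\sum_{i\ne j}b^{D(d_t(i),d)}\,1\{s_t(i,j)=s\}},\tag{1}$$
with $0/0=0$. This is the defining formula of Sarkar et al., before their adjustments for sparsity.

We also consider (1) with $D$ replaced by $W(d,d')=\sum_sW_1(\beta_s(d),\beta_s(d'))$, where $W_1$ is the Wasserstein distance. For laws on $[0,1]$, $W_1$ lies between the difference of means and the total variation distance. A function that is Lipschitz in the link frequencies $\eta^+(s)/\eta(s)$ is therefore Lipschitz for both $W$ and $D$.

BALANCED NETWORKS. Call a network *balanced* if every neighborhood is the whole graph and every cell always holds $m=N/M$ pairs. The cells may be fixed labels. They may also be equal-sized rank bins of any score, such as common neighbors or time since the last link.

All nodes then share one datacube $d_t$, described by its frequencies $x_t\in[0,1]^M$. Given the history, the counts $mx_{t+1}(s)$ are independent $\mathrm{Binomial}(m,g(s,d_t))$ variables. The vector of predictions at time $T$ is
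$$\hat g=\frac{\sum_{t<T}e^{-\lambda D(d_t,d_T)}x_{t+1}}{\sum_{t<T}e^{-\lambda D(d_t,d_T)}}.$$
Sarkar et al. also give a formula that pools counts over neighborhoods. On balanced networks it agrees with this one.

EXPANDING DYNAMICS. Let $p(y)=(1+\sin y)/2$, whose inverse is the classical variance-stabilizing transform. Let $\Lambda(u)=\mathrm{dist}(u,2\mathbb Z)$, which folds the line onto $[0,1]$. Both maps act on vectors coordinatewise.

Call a Lipschitz map $F$ of $[0,1]^M$ to itself *expanding* if it has right inverses $h_1,\dots,h_J$ with two properties:

- Each $h_j$ is $\rho$-Lipschitz in Euclidean norm, for some $\rho<1$.
- If $Y$ is uniform on the cube and $j$ is an independent uniform index, then $h_j(Y)$ is uniform.

The coordinatewise tent map $F(z)=\Lambda(2z)$ is an example. Given $F$, set
$$f=p\circ F,\qquad g(\cdot,d)=f(\Lambda(\bar z)),\tag{2}$$
where $\bar z$ is $p^{-1}$ of the frequencies of $d$, clipped to $[-1/4,5/4]^M$. This $g$ is Lipschitz in the frequencies and does not depend on $n$. We start from any $x_1\in[p(0),p(1)]^M$.

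All link probabilities in (2) are at least $1/2$, so each new snapshot has diameter at most two except with probability at most $n^2(3/4)^{n-2}$. If the initial graphs also have diameter at most two, the usual two-hop neighborhoods give the same process for polynomially many steps, with probability tending to one.

## 3. Limits of the Kernel Estimator

Write $|y|^2=M^{-1}\sum_sy_s^2$ for vectors and $\|f\|^2=\int|f|^2$. The mean squared error over all node pairs is
$$R(b)=E\,|\hat g-g(\cdot,d_T)|^2.$$

For a set $A$ of cells, let $P_Af$ be $f$ with the coordinates outside $A$ integrated out. Let $\mathcal P_k$ be the average of $P_A$ over all $A$ of size $k$. Let $f^{(i)}$ be the sum of the terms of order $i$ in the orthogonal decomposition of Hoeffding (1948). A random $k$-set contains a given $i$-set with probability $\binom ki/\binom Mi$, so
$$\mathcal P_kf=\sum_{i=0}^M\frac{\binom ki}{\binom Mi}f^{(i)},\qquad r_k:=\|f-\mathcal P_kf\|^2=\sum_{i=1}^M\Bigg(1-\frac{\binom ki}{\binom Mi}\Bigg)^2\|f^{(i)}\|^2.\tag{3}$$
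Since $F$ is onto, no coordinate of $f$ is constant. Hence $r_k>0$ for $k<M$.

Let $v(u)=2\Phi(|u|/2)-1$ be the total variation distance between unit normals with means $0$ and $u$. Define
$$V=\mathrm{vol}\Big\{u\in\mathbb R^M:\sum_sv(u_s)<1\Big\}.$$
This volume is finite. Indeed, if $|u_1|$ is the largest coordinate of a point in the set, the others satisfy $v(u_s)\le\min\{1/2,1-v(u_1)\}$. Thus $|u_s|=O(1-v(u_1))$, and $1-v$ has Gaussian tails.

**Theorem 3.1** (Staircase). *Fix $M\ge3$ and an expanding map $F$. Consider balanced networks obeying (2), as $n\to\infty$.*

*(a) If $T=n^{\gamma+o(1)}$ and $k<\gamma<k+1$ for an integer $1\le k\le M-1$, then*
$$\inf_bR(b)\to r_k.$$

*(b) If $T/m^{M/2}\to c\in(0,\infty)$, then*
$$\inf_bR(b)\to e^{-cV}r_{M-1}.$$

*(c) In both cases, for every cell $s$,*
$$\liminf_{n\to\infty}\ E\inf_b\big(\hat g_T(s,d_T)-g(s,d_T)\big)^2>0.$$

In case (b), set $k=M-1$ and $\gamma=M$. Throughout the section we use the scales
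$$\sigma=m^{-1/2},\quad \delta=\sigma\log m,\quad \ell=\lceil\log^2m\rceil,\quad \tau=(T\sigma^k)^{-1/k},\quad \lambda_0=\frac1{\tau\ell^3}.$$
Here $\sigma$ is the width of a posterior, and $\tau$ is the precision of the best $k$-cell match in units of $\sigma$. We have $\tau=\sigma^{(\gamma-k)/k+o(1)}$ with $0<(\gamma-k)/k<1$. Both $\tau$ and $\sigma/\tau$ are therefore polynomially small.

The notation $\tilde O$ hides powers of $\log m$. *Negligible* means $O(m^{-a})$ for every $a$, and *whp* means with probability tending to one.

*Proof.* The lemmas below construct a uniform point $Q\in[0,1]^M$ with $g(\cdot,d_T)=f(Q)+o_P(1)$. They also construct an event $\mathcal E$ with $P(\mathcal E\mid Q)\to\theta$, where $\theta=1$ in case (a) and $\theta=e^{-cV}$ in case (b). Lemmas 3.6 and 3.7 establish three facts.

(i) On $\mathcal E$, uniformly in $\lambda\le\lambda_0$,
$$\hat g=\sum_{j=0}^k\pi_j(\lambda)\mathcal P_jf(Q)+o_P(1).$$
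Here $\pi(\lambda)$ is a deterministic probability vector, and $\pi_k(\ell)\to1$.

(ii) On $\mathcal E$, uniformly in $\lambda\ge\lambda_0$,
$$\hat g=\sum_iw_i(\lambda)X_i+o_P(1),$$
where the weights $w_1\ge w_2\ge\cdots\ge0$ sum to one. Given $Q$, the $X_i\in[0,1]^M$ are i.i.d. with mean $\mathcal P_kf(Q)+O(\delta)$, and they are jointly independent of $\mathcal E$ and the weights.

(iii) Off $\mathcal E$, the choice $\lambda=\ell$ gives $\hat g=f(Q)+o_P(1)$.

By (i) and (iii), $R(e^{-\ell})\to\theta r_k$. For the lower bound, note that the multipliers in (3) lie in $[0,1]$ and are nondecreasing in $k$. Every mixture in (i) is thus at squared distance at least $r_k$ from $f$. In (ii), apply Jensen's inequality conditionally on $Q$, $\mathcal E$ and the weights. Either way $R(b)\ge\theta r_k-o(1)$, uniformly in $b$. This proves (a) and (b).

For (c), suppose that $z$ maximizes $f_s$ and that $\mathcal P_jf_s(z)=f_s(z)$ for some $j<M$. By continuity, every axis-parallel segment through $z$ consists of maximizers. If this held at every maximizer, $f_s$ would be constant. So there are $a>0$ and a nonempty open set on which $\mathcal P_jf_s\le f_s-3a$ for all $j<M$.

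Let $Q$ lie in this set, and let $\mathcal E$ occur. The predictions in (i) are too small by at least $3a-o_P(1)$. Those in (ii) are, up to $o_P(1)$, convex combinations of the running means of the $X_{i,s}$. These means form a nonnegative reverse martingale whose expectation is eventually at most $f_s(Q)-2a$. By Doob's inequality, all of them stay below $f_s(Q)-a$ with probability at least $a$. Hence, with probability bounded away from zero, every bandwidth errs by at least $a/2$. □

We begin with two local approximations. Call the numbers $p^{-1}(j/m)$ *lattice points*, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. To *dither* a lattice point is to replace it by a uniform point between it and the next one. The last point is left unchanged.

**Lemma 3.2.** *(a) The posteriors corresponding to lattice points $z,z'\in[-1/4,5/4]$ are at total variation distance $v((z-z')/\sigma)+\tilde O(\sigma)$.*

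*(b) Let $y\in[0,1]$ and $j\sim\mathrm{Binomial}(m,p(y))$. The dithered value of $p^{-1}(j/m)$ has density $(1+\tilde O(\sigma))\varphi_\sigma(\cdot-y)$ within $2\delta$ of $y$. It is more than $\delta/2$ from $y$ with negligible probability.*

*Proof.* Let $\Psi(z,y)=\mathrm{KL}(\mathrm{Bernoulli}(p(z))\,\|\,\mathrm{Bernoulli}(p(y)))$. Since $p'^2=p(1-p)$, Taylor expansion gives $\Psi=(z-y)^2/2+O(|z-y|^3)$. For $|z-y|\le3\delta$ it follows that
$$e^{-m\Psi(z,y)}=(1+\tilde O(\sigma))\,e^{-(z-y)^2/2\sigma^2}.\tag{4}$$

After the change of variable $x=p(y)$, the posterior at $z$ has density proportional to $e^{-m\Psi(z,y)}/\cos y$ on $(-\pi/2,\pi/2)$. Pinsker's inequality bounds $\Psi$ below by a constant times $(z-y)^2$. Also, $e^{-C\Psi}/\cos y$ is bounded for a large constant $C$. The mass outside $|y-z|\le\delta$ is therefore negligible. By (4), the transformed posterior is within $\tilde O(\sigma)$ of $N(z,\sigma^2)$ in total variation. Total variation is invariant under the change of variable, which proves (a).

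For (b), Stirling's formula gives the lattice point $z$ the probability
$$(1+O(1/m))\,\frac{e^{-m\Psi(z,y)}}{\sqrt{2\pi m}\,p'(z)}.$$
Divide by the lattice spacing $(1+O(1/m))/(mp'(z))$ and use (4). A shift of $O(1/m)$ changes the Gaussian density in this range by a factor $1+O(\delta)$. The tail bound is Hoeffding's inequality. □

Let $\tilde Z_t$ be the vector $p^{-1}(x_t)$, dithered independently in each coordinate, and put $Z_t=\Lambda(\tilde Z_t)$. Let $\mathcal F_t$ be the history up to time $t$, including the dithering.

**Lemma 3.3.** *(a) Uniformly over $r\ge\ell$ and measurable $\phi:[0,1]^M\to[0,1]$,*
$$E[\phi(Z_{t+r})\mid\mathcal F_t]=(1+\tilde O(\sigma))\int\phi+\text{negligible}.$$

*(b) For $t>\ell$ and $1\le r\le\ell$, the probability that $Z_t$ and $Z_{t+r}$ are within $2\delta$ in some coordinate is $O(\delta)$.*

*Proof.* Compare $Z$ with the chain $U_{t+1}=\Lambda(F(U_t)+\sigma\xi_t)$, where the $\xi_t$ are independent standard normal vectors. By Lemma 3.2(b), each $\tilde Z_t$ lies in $[-\delta,1+\delta]^M$ and each step satisfies $\|\tilde Z_{t+1}-F(Z_t)\|_\infty\le\delta$, except with negligible probability. On such steps, the transition densities of the two chains before folding agree up to a factor $1+\tilde O(\sigma)$. Here we use that dithering moves the argument of $F$ by $O(1/m)$.

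Multiplying over $O(\ell)$ steps gives the same comparison for paths, up to a negligible additive error. By the tower property, it suffices to prove (a) for $U$ after $\ell-1$ steps, and (b) for $U$ started from the uniform law.

If $U_t$ has density $\phi$, then $F(U_t)$ has density $J^{-1}\sum_j\phi\circ h_j$. This operation multiplies the Lipschitz constant by at most $\rho$. The folded Gaussian kernel is symmetric, so the noise sends a density $\phi$ to $y\mapsto E\phi(\Lambda(y+\sigma\xi))$, which does not increase the Lipschitz constant. After one step from any point, the density has Lipschitz constant $O(\sigma^{-M-1})$. After $\ell-1$ steps it therefore equals $1+O(\rho^{\ell}\sigma^{-M-1})$. This proves (a).

The uniform law is stationary for $U$. By the same symmetry, the time-reversed chain is $y\mapsto h_j(\Lambda(y+\sigma\xi))$, with $j$ uniform. Hence $(U_t,U_{t+r})$ has the law of $(h(Y),Y)$, where $Y$ is uniform and $h$ is an independent random $\rho$-Lipschitz map. With the other coordinates fixed, $y_s-h(y)_s$ increases in $y_s$ at rate at least $1-\rho$. It lies in $[-2\delta,2\delta]$ with probability at most $4\delta/(1-\rho)$. This proves (b). □

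By Lemma 3.3(a), we can enlarge the probability space to include a uniform point $Q$ that is independent of $\mathcal F_{T-\ell}$ and equals $Z_T$ whp. Whp $Q$ is more than $3\delta$ from the boundary of the cube, and we restrict attention to such $Q$. Define the *matched cells* of a point $z$, and their total discrepancy, by
$$A(z)=\{s:|z_s-Q_s|\le\delta\},\qquad \Delta(z)=\sum_{s\in A(z)}v\big((z_s-Q_s)/\sigma\big).$$
Let $\mathcal T=\{\ell+1,\dots,T-\ell\}$.

**Lemma 3.4.** *Whp, $g(\cdot,d_T)=f(Q)+O(1/m)$, and for all $t<T$,*
$$D(d_t,d_T)=M-|A(Z_t)|+\Delta(Z_t)+\tilde O(\sigma),\qquad x_{t+1}=f(Z_t)+O(\delta).\tag{5}$$
*Whp, $A(Z_t)=\emptyset$ for all $t<T$ outside $\mathcal T$. In case (a), whp $|A(Z_t)|\le k$ for all $t<T$.*

*Proof.* Since $T$ is polynomial in $m$, whp every step satisfies $\|\tilde Z_{t+1}-F(Z_t)\|_\infty\le\delta$. This gives the claims about $x_{t+1}$ and $g$. Folding then affects only coordinates within $\delta$ of the boundary, and these are unmatched both before and after folding. Lemma 3.2(a) gives the formula for $D$, because $v$ is Lipschitz and $1-v(\log m)$ is negligible.

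A time outside $\mathcal T$ has a matched cell with probability $O(\delta)$. For early times this follows from the independence of $Q$. For late times, on the event $Q=Z_T$, it is Lemma 3.3(b). There are $O(\ell)$ such times. Finally, the expected number of times in $\mathcal T$ with more than $k$ matched cells is $O(T\delta^{k+1})$, which vanishes in case (a). □

The rarest matches need a finer description. Let
$$B=\{z:|A(z)|=k,\ \Delta(z)\le\tau\ell^4\}.$$
Let $B'=\{z:|A(z)|=M\}$ in case (b), and let $B'$ be empty in case (a). Since $v(u)\sim|u|/\sqrt{2\pi}$ at zero and $(\sigma\tau)^k=1/T$, there is a constant $c_k>0$ such that
$$T\,\mathrm{vol}\{z\in B:\Delta(z)\le y\tau\}=(c_k+o(1))\,y^k\qquad(0<y\le\ell^4).\tag{6}$$
Also $\mathrm{vol}(B')=O(T^{-1}\log^Mm)$. Thus $\mathrm{vol}(B\cup B')=\tilde O(1/T)$.

**Lemma 3.5.** *The points $Z_t$, $t\in\mathcal T$, that fall in $B\cup B'$ can be coupled to agree whp with a process that, given $Q$, is Poisson with constant intensity $T$ on $B\cup B'$.*

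*Proof.* Cut $\mathcal T$ into $K=\lceil\sigma^{-1/2}\rceil$ nearly equal blocks, and drop the first $\ell$ times of each. The dropped times contain $\tilde O(K/T)=o(1)$ visits to $B\cup B'$ in expectation. We couple the visits in each block, given $Q$ and the earlier blocks, to an independent Poisson process of intensity $T/K$.

Consider two point processes with mean measures $\mu,\mu'$ and total counts $\Xi,\Xi'$. Their total variation distance is at most a constant times
$$\|\mu-\mu'\|_{\mathrm{TV}}+E\,\Xi(\Xi-1)+E\,\Xi'(\Xi'-1).$$
This holds because the law restricted to one-point configurations differs from the mean measure by a measure of mass $E[\Xi;\Xi\ge2]$. It suffices to show that these terms, summed over blocks and averaged over $Q$ and the past, vanish.

By Lemma 3.3(a), the differences of mean measures contribute $\tilde O(\sigma+K/T)$. The Poisson terms, and the pairs of visits at least $\ell$ steps apart in the same block, contribute $\tilde O(1/K)$.

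There remain at most $T\ell$ pairs of times $(t,t+r)$ with $r<\ell$. Fix the two sets $A,A'$ of matched cells. Given the chain, the first visit imposes a condition of probability $\tilde O(1/T)$ on the coordinates $Q_A$. If $A'$ is disjoint from $A$, the second visit constrains another coordinate of $Q$, which costs a further factor $O(\delta)$. If $A'$ meets $A$, then $Z_t$ and $Z_{t+r}$ are within $2\delta$ in some coordinate. That has probability $O(\delta)$ by Lemma 3.3(b). These pairs contribute $\tilde O(\delta)$ in total. □

Let $\mathcal E$ be the event that no Poisson point in $B'$ has $\Delta<1$. In case (a) it is certain. In case (b), the rescaling $u=(z-Q)/\sigma$ turns the points in $B'$ into a Poisson process on $[-\log m,\log m]^M$ with intensity $T\sigma^M\to c$. Hence $P(\mathcal E\mid Q)\to e^{-cV}$.

**Lemma 3.6.** *Facts (i) and (iii) hold.*

*Proof.* For $|A|\le k$ and $\lambda\le\lambda_0$, put
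$$\phi_{A,\lambda}(z)=1\{A(z)=A\}\,e^{-\lambda\Delta(z)},\qquad I(\lambda)=\int_{-\delta}^{\delta}e^{-\lambda v(u/\sigma)}\,du.$$
Since $f$ is Lipschitz,
$$\int\phi_{A,\lambda}=I(\lambda)^{|A|}(1+O(\delta)),\qquad \int\phi_{A,\lambda}f=I(\lambda)^{|A|}\big(P_Af(Q)+O(\delta)\big).$$
From $v(u)\le|u|$ we get $I(\lambda)\ge\sigma/\lambda$ for $\lambda\ge1$. As $I$ is decreasing and less than one,
$$T\,I(\lambda)^{|A|}\ge T(\sigma/\lambda_0)^k=\ell^{3k}.\tag{7}$$

Let $\phi$ be $\phi_{A,\lambda}$ or $\phi_{A,\lambda}f_s$, and recall that $1/2\le f_s\le1$. Expand the square of $\sum_{t\in\mathcal T}\phi(Z_t)$. Apply Lemma 3.3(a) to pairs of times at least $\ell$ apart, and bound the other products by one of their factors. This gives
$$E\Bigg[\bigg(\frac{\sum_{t\in\mathcal T}\phi(Z_t)}{T\int\phi}-1\bigg)^2\ \Bigg|\ Q\Bigg]=\tilde O(\sigma)+O\Big(\frac{\ell}{T\int\phi}\Big)=O(\ell^{-2}).$$

Choose a grid of $O(\ell)$ points in $[0,\lambda_0]$, including the endpoints, between which $I$ changes by a factor at most $1+1/\log m$. By Chebyshev's inequality, whp every ratio is within $\ell^{-1/4}$ of one on the grid. The sums are monotone in $\lambda$, so the ratios tend to one uniformly on $[0,\lambda_0]$.

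Multiply all kernel weights by $e^{\lambda M}$. Since $\lambda_0\tilde O(\sigma)=o(1)$, equation (5) shows that a snapshot with matched set $A$ has weight $(1+o(1))e^{\lambda|A|}\phi_{A,\lambda}(Z_t)$. Put $\kappa=e^\lambda I(\lambda)$. The snapshots in $\mathcal T$ with matched set $A$ then have total weight $(1+o_P(1))T\kappa^{|A|}$ and weighted mean response $P_Af(Q)+o_P(1)$.

The remaining snapshots have a vanishing share of the weight. Those outside $\mathcal T$ have total weight $O(\ell)=o(T)$. In case (b), whp at most $\log^{M+1}m$ snapshots fall in $B'$, and on $\mathcal E$ each has weight at most $2e^{\lambda k}$. By (7), their total weight is $o(T\kappa^k)$.

This proves (i), with $\pi_j\propto\binom Mj\kappa^j$ for $0\le j\le k$. At $\lambda=\ell$ we have $\kappa\ge e^\ell\sigma/\ell\to\infty$, so $\pi_k\to1$.

For (iii), the volume of $\{u:1-a\le\sum_sv(u_s)<1\}$ tends to zero with $a$, because $V<\infty$. Off $\mathcal E$, apart from an event of vanishing probability, some point of $B'$ therefore has $\Delta\le1-(\log m)^{-1/2}$. All snapshots outside $B'$ have $D\ge1-\tilde O(\sigma)$. At $\lambda=\ell$, their share of the weight is $O(Te^{-(\log m)^{3/2}})=o(1)$. Snapshots in $B'$ have response $f(Q)+O(\delta)$, which gives (iii). □

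**Lemma 3.7.** *Fact (ii) holds.*

*Proof.* Order the Poisson points in $B$ by their discrepancies $\Delta_1<\Delta_2<\cdots$. By (6), $(\Delta_1/\tau,\Delta_2/\tau)$ converges in law to the first two points of a Poisson process with mean function $c_ky^k$. So whp
$$\Delta_1\le\tau\ell,\qquad \Delta_2-\Delta_1\ge\tau/\ell.\tag{8}$$

In case (b), whp no point of $B'$ has $1\le\Delta\le1+\tau\ell^4$. To see this, note that since $M\ge3$, such a point has a rescaled coordinate with $v(u_s)\le1/2$. There $|v'|$ is bounded below, so the rescaled set has volume $\tilde O(\tau)=o(1)$.

On $\mathcal E$, equation (5) now shows that every snapshot outside $B$ has $D\ge M-k+\tau\ell^4-\tilde O(\sigma)$. For $\lambda\ge\lambda_0$, their total weight relative to the first point is at most
$$Te^{-\lambda_0\tau\ell^4/2}=Te^{-\ell/2}=o(1).$$

Set $w_i\propto e^{-\lambda\Delta_i}$. If $\lambda\le\ell^2/\tau$, the error term in (5) changes each weight by a factor $1+o(1)$. If $\lambda>\ell^2/\tau$, then by (8) both the true weights and $w$ put mass $1-O(Te^{-\ell/2})$ on the first point. The true normalized weights thus differ from $w$ by $o(1)$ in total, uniformly in $\lambda\ge\lambda_0$.

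For a uniform point $z$ of $B$, the set $A=A(z)$ is a uniform $k$-set. The coordinates outside $A$ are independent and uniform off intervals of length $2\delta$. Neither $A$ nor these coordinates depend on $\Delta(z)$. Let $X_i=f(Q_A,z_{A^c})$, evaluated at the $i$th Poisson point. By (5), this is within $O(\delta)$ of that snapshot's response.

Given $Q$, the $X_i$ are i.i.d. with mean $\mathcal P_kf(Q)+O(\delta)$. They are independent of the discrepancies and of the Poisson points in the disjoint set $B'$, which determine $\mathcal E$. Extending them to an infinite i.i.d. sequence with zero weights completes the proof. □

## 4. Consistency on Arbitrary Networks

We return to the general model, with arbitrary features and neighborhoods. At each time $t\le T$, select $q$ distinct pairs by any rule based on the history, and predict them by $\hat g_t$. Let $\bar R$ be the expected squared difference between $\hat g_t$ and $g$, averaged over these $qT$ predictions. Taking $q=N$ evaluates every pair, while $q=1$ allows an adversarial query at each step.

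**Theorem 4.1** (Upper bounds). *Let the kernel in (1) use $\mathsf D\in\{D,W\}$, and suppose that $|g(s,d)-g(s,d')|\le L\,\mathsf D(d,d')$. Suppose that cell $s$ of a datacube never holds more than $m_s$ pairs, where $m_s\ge1$. Let $H=\log(eNT/q)$, $\varepsilon\in(0,1)$ and $b=e^{-H/\varepsilon}$. Then, with $C_M$ depending only on $M$,*
$$\bar R\le(L+2)^2\varepsilon^2+\frac{C_M}{T}\times\begin{cases}(H/\varepsilon)^{2M+3}\prod_s\sqrt{m_s}&\text{if }\mathsf D=D,\\[2pt] (H/\varepsilon)^{3M+3}&\text{if }\mathsf D=W.\end{cases}$$

If neighborhoods have at most $\nu$ nodes, then $\prod_s\sqrt{m_s}\le\nu^M$. This exponent cannot be lowered for $M\ge3$. Indeed, apply Theorem 3.1(b) at the times $\lfloor uT\rfloor$, $0<u\le1$. Fatou's lemma shows that with $q=N$, the average $\bar R$ stays bounded away from zero when $T\sim cm^{M/2}$.

For $W$ with $q=N$, we have $H=\log(eT)$, and the bound does not involve $n$. Letting $\varepsilon\to0$ slowly gives $\bar R\to0$ whenever $T\to\infty$, including on the networks of Section 3.

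*Proof.* Apply Lemma 4.2 below to each cell, with $r=\varepsilon/(MH)$. This splits the datacubes into $\mathcal N$ classes of $\mathsf D$-diameter at most $1/\lambda$. Here $\mathcal N\le C_M(H/\varepsilon)^{2M}\prod_s\sqrt{m_s}$ for $D$, and $\mathcal N\le C_M(H/\varepsilon)^{3M}$ for $W$.

Let $a=C'_MH/\varepsilon^3$ for a large constant $C'_M$. Call a query *covered* if at least $aq$ training pairs from earlier times had the same feature and a datacube in the same class. Every query becomes a training pair at the next step. Hence at most $M\mathcal N(a+1)q$ queries are uncovered, and each has error at most one. They account for the second term in the bound.

For a covered query, the denominator $S_t$ of (1) is at least $aq/e$. Let $w_i=e^{-\lambda\mathsf D_i}/S_t$ be the normalized weights of its at most $NT$ training pairs. Then
$$\lambda\sum_iw_i\mathsf D_i=\sum_iw_i\log\frac1{w_i}-\log S_t\le\log(NT)-\log(q/e)=H.$$
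The weighted average of the true link probabilities is therefore within $L\varepsilon$ of the target.

It remains to control the noise. Fix a possible query $(s,d)$. Let $\zeta_t$ be the numerator of (1), with each $Y$ centered at its conditional mean. The kernel weights lie in $[0,1]$, so by Hoeffding's lemma the processes $\exp(\pm4\varepsilon\zeta_t-2\varepsilon^2S_t)$ are supermartingales. Ville's inequality gives
$$P\big(\exists t:\ S_t\ge aq/e,\ |\zeta_t|\ge\varepsilon S_t\big)\le2e^{-2\varepsilon^2aq/e}.$$

There are at most $Mn^{4M}$ possible queries, and $qH\ge\log(eN)$. For large $C'_M$, the union of these events has probability at most $\varepsilon^2$. Outside it, every covered query has error at most $(L+1)\varepsilon$. Finally, $(L+1)^2+1\le(L+2)^2$. □

**Lemma 4.2.** *Let $0<r\le1$. The posteriors with at most $m$ trials can be split into $O(\sqrt m/r^2)$ classes of total variation diameter at most $r$. The set of all posteriors can be split into $O(r^{-3})$ classes of $W_1$-diameter at most $r$.*

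*Proof.* Give the three degenerate posteriors their own classes. The Fisher metric of $\mathrm{Beta}(\alpha,\beta)$ is
$$\psi'(\alpha)\,d\alpha^2+\psi'(\beta)\,d\beta^2-\psi'(\alpha+\beta)(d\alpha+d\beta)^2,$$
where the trigamma function satisfies $1/x\le\psi'(x)\le1/x+1/x^2$. Write $\alpha=\eta\sin^2\omega$ and $\beta=\eta\cos^2\omega$. The metric is then at most
$$4\eta\,d\omega^2+(d\log\eta+2\cot\omega\,d\omega)^2+(d\log\eta-2\tan\omega\,d\omega)^2.$$

Cut the range of $\eta$ into bands $(\bar\eta e^{-r},\bar\eta]$, with $\bar\eta=me^{-ir}\ge1$ and $i=0,1,\dots$. In each band, cut the range of $\omega$ into intervals of length at most $r/\sqrt{\bar\eta}$. This gives $\sum_iO(\sqrt m\,e^{-ir/2}/r)=O(\sqrt m/r^2)$ classes.

Join two members of a class by a segment in $(\log\eta,\omega)$. At the endpoints $\alpha,\beta\ge1$, so $\tan^2\omega$ and $\cot^2\omega$ are at most $\bar\eta$ there. By monotonicity they are at most $\bar\eta$ along the whole segment, whose Fisher length is thus at most $\sqrt{22}\,r$. By Cauchy–Schwarz, total variation is at most half the Fisher length. Replacing $r$ by $r/3$ proves the first claim.

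Since $W_1\le\mathrm{TV}$, the first claim covers the posteriors with $\eta\le4/r^2$ by $O(r^{-3})$ classes. Every other posterior has standard deviation at most $r/4$, so it is within $r/4$ in $W_1$ of the point mass at its mean. Group these posteriors by their means, in intervals of length $r/2$. □

HASHING. Sarkar et al. encode each posterior by writing the masses of $B_1$ histogram buckets in unary, with $B_2$ bits per bucket. They then apply the bit-sampling hash of Indyk & Motwani (1998). To search under $W$, write the *cumulative* masses instead. On the line, $W_1$ is the integral of the absolute difference of the distribution functions, and this integrand has variation at most two. The Hamming distance divided by $B_1B_2$ therefore equals $W$ up to $O(M/B_1+M/B_2)$, whatever the counts are. Theorem 4.1 concerns the full kernel sum, and we do not analyze its truncation to a few retrieved neighbors.

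## 5. Examples

INDEPENDENT CELLS. For the tent map $F(z)=\Lambda(2z)$, each cell depends only on its own previous frequency. Equation (3) gives
$$r_k=(1-k/M)^2\,\mathrm{var}\,p(Y),$$
with $Y$ uniform on $[0,1]$. The threshold $n^M$ thus appears even when the task consists of $M$ separate one-dimensional regressions.

INTERACTING CELLS. Let $\Theta$ be any volume-preserving bi-Lipschitz bijection of the cube. Then $F(z)=\Theta(\Lambda(az))$ is expanding for every integer $a>\mathrm{Lip}(\Theta^{-1})$. Its right inverses are $\Theta^{-1}$ followed by the $a^M$ affine inverse branches of $\Lambda(az)$. Interactions among more than $k$ cells are entirely absent from the limit $\mathcal P_kf$.

MANY COMMUNITIES, SHORT HISTORY. Expansion was used for parts (a) and (b) only in Lemma 3.3, and variation across communities can replace it. Take $T$ separate balanced communities of $n$ nodes. Generate the first datacube of each from link probabilities $p(Y)$, with an independent uniform $Y\in[0,1]^M$, and then run one step of (2). Train on these steps in $T-1$ communities and predict the last.

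The points $Z_t$, now indexed by community, are independent. Lemma 3.2(b) and the symmetry of the folded Gaussian kernel give both parts of Lemma 3.3. With $x_{t+1}$ read as the response of community $t$, the remaining proofs are unchanged. Parts (a) and (b) therefore hold here for *every* Lipschitz $F$. If $f_s(z)=0.7+0.1\prod_i\cos(\pi z_i)$, then $\mathcal P_kf_s=0.7$ for all $k<M$. On every step of the staircase, the estimator is then no better than a constant.

WIDE BANDWIDTHS. In case (a), suppose that $b\ge n^{-1+a}$ for some fixed $a>0$. Then $\kappa\le2\delta/b\to0$ in Lemma 3.6, so $\hat g\to\int f$ in probability. The prediction ignores the query datacube and reduces to the overall link frequency of each cell.

## 6. Related Work

Two lines of research bear on these results: the theory of prediction from dependent data, and the study of kernels and distances.

DEPENDENT DATA. The closest results are those of Sarkar et al. (2012; 2014), from whom we take the model, the estimator and the hashing scheme. Their limits keep $n$ fixed, so they do not conflict with Theorem 3.1. We know of no earlier analysis of their kernel with growing counts. Pensky (2019) obtains rates for dynamic graphon models, and Ziemann et al. (2022) study nonparametric least squares from one trajectory. Neither treats this estimator.

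The counting of uncovered queries in Theorem 4.1 follows the covering-number argument of Kulkarni & Posner (1995). Poisson limits from mixing and the absence of short returns are a standard theme (Leadbetter et al., 1983; Hirata et al., 1999), as are iterated random contractions (Diaconis & Freedman, 1999).

KERNELS AND DISTANCES. It is well known that total variation saturates on nearly singular laws while Wasserstein distance does not; see, for instance, Arjovsky et al. (2017). Theorem 3.1 determines what saturation does to a regression estimator when it occurs separately in each cell. Some search methods deliberately match only a subset of coordinates (Aggarwal & Yu, 2000; Har-Peled & Mahabadi, 2017). Here such partial matching arises from the precision of the data.

Ghorbani et al. (2021) prove a staircase for kernel ridge regression, which learns polynomials of increasing degree as the sample size passes powers of the dimension. In our setting the dimension is fixed, and the low-order terms are themselves shrunk. Zavatone-Veth & Pehlevan (2024) analyze high-dimensional kernel smoothing as a random energy model. Facts (i) and (ii) are analogues of their uncondensed and condensed phases.

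## 7. Conclusions

For $M\ge3$ cells and neighborhoods of $n$ nodes, the total variation kernel needs $n^M$ snapshots in the worst case, up to logarithmic factors. On balanced expanding networks its best error follows the staircase (3), and the final descent is $e^{-cV}r_{M-1}$. These exact formulas use equal cell sizes and uniformly spread datacubes, whereas the upper bounds need neither. The cost comes from the distance: the same estimator with the same posteriors, compared in Wasserstein distance, has vanishing average error uniformly in the size of the network.
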